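# Beyond Order: Two Plackett–Luce Rankings Recover Cardinal Utilities above a Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Plackett–Luce model, an evaluator gives each of $K$ candidates a noisy numerical utility and reports only their order. The numbers appear to be lost. Longer lists do not obviously help, because the Fisher information $\gamma$ of a ranking in its weakest direction stays bounded as $K$ grows.

We show that two independent complete rankings of the same group recover the hidden utilities, up to a common shift, once $K\gamma$ is large. For every score vector, a randomized polynomial-time estimator that knows nothing about the scores has mean truncated squared error $O(\log(e+K\gamma)/(1+K\gamma))$. For large $K$, for $\gamma$ below an absolute constant, and for any fixed number $N\ge2$ of rankings, this is the minimax rate over score vectors whose weakest-direction information is at least $\gamma$. With one ranking, the minimax error stays bounded away from zero.

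This yields an exact minimax constant for score estimation with a fixed number $N\ge2$ of rankings. If the score range grows but stays below $(1-\varepsilon)\log K$, the mean squared error per candidate tends to $\sum_{k\ge N}k^{-2}$, the same limit as when all utilities are observed. Above $(1+\varepsilon)\log K$ it diverges. All quantities are in units of the evaluator's noise scale.

## 1 Introduction

A preference-learning system can ask an evaluator to rate a group of responses or to rank them. In the Plackett–Luce (PL) model, both answers have the same source. Candidate $a$ has a score $r_a$, and the evaluator perceives the utility $U_a=r_a+G_a$, where $G_a$ is Gumbel noise. Ratings report $U$, while a ranking reports its order (Yellott, 1977). Our question is how much is lost by keeping only the order, when the group is large and is judged only a few times.

**From local information to finitely many rankings.** Goswami (2026) studies the smallest eigenvalue $\gamma_{\rm PL}$ of a ranking's Fisher information on relative scores. It saturates as the group grows, and it can differ greatly between groups with the same size and score range. Those theorems are local, and that paper leaves finite-sample guarantees open.

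The usual passage from Fisher information to estimation requires an estimate close to the true scores. With two rankings there is none, since even two exact ratings leave a constant error in each score. We show that $\gamma_{\rm PL}$ nevertheless governs this regime, by controlling how well the utilities behind the rankings can be reconstructed.

**Main result.** From two rankings we compute an estimate $\widehat U$ of the first evaluator's utilities such that, for every $r\in\mathbb R^K$,

$$
\mathbb E\min_{s\in\mathbb R}\frac1K\sum_a\min\{1,(\widehat U_a-U_a-s)^2\}\le C\,\frac{\log(e+K\gamma_{\rm PL}(r))}{1+K\gamma_{\rm PL}(r)} .
$$

For large $K$ and small $\gamma$, no fixed number of rankings improves this rate uniformly over $\{r:\gamma_{\rm PL}(r)\ge\gamma\}$ (Theorem 3.1). Uniform recovery over that class is therefore possible exactly when there are at least two rankings and $K\gamma\to\infty$.

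**Why the utilities matter.** Once they are recovered, estimators designed for ratings can be applied to rankings. The finite-sample bound of Seshadri, Ragain and Ugander (2020) assumes at least order $\log K$ rankings and has a constant exponential in the score range. We obtain the exact limiting minimax risk for every fixed $N\ge2$, provided the range diverges and stays below $(1-\varepsilon)\log K$. The limit does not depend on the range, and the threshold $\log K$ is sharp (Theorem 6.1).

**How the result is proved.** A PL ranking is the order in which independent exponential clocks ring. Taking the union of a prefix of one ranking with a prefix of another approximately adds their hidden times. This gives a ruler on a single time scale. We carry a unit of time across many scales by copying intervals between the two rankings. A random offset reduces the bias of each copy to the order of its variance. The variances then add like resistances in series, and $\gamma_{\rm PL}$ bounds their sum.

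The addition law is classical in the theory of frailty models, as is its use for identification in a fixed population (Section 7). The contribution here is a nonasymptotic guarantee for arbitrary scores, its matching lower bound, and the exact score risk that follows.

## 2 Setup: Latent Utilities and Exponential Races

Let $K\ge2$ and $r\in\mathbb R^K$. Evaluator $n\le N$ has utilities $U^{(n)}_a=r_a+G^{(n)}_a$, where the $G^{(n)}_a$ are independent with density $e^{-x-e^{-x}}$. We observe only the decreasing order of each $U^{(n)}$, and write $U=U^{(1)}$. For a general noise scale $\sigma$, measure errors in units of $\sigma$ and replace $\gamma_{\rm PL}$ by $\sigma^2\gamma_{\rm PL}$. The letters $c,C$ denote positive absolute constants.

Let $H$ be the Fisher information of one ranking, and $P_\perp$ the projection orthogonal to $\mathbf 1$. If $p^{(i)}$ is the choice distribution among the candidates remaining at stage $i$, then

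$$
v^\top Hv=\mathbb E\sum_i\operatorname{Var}_{p^{(i)}}(v),\qquad \gamma_{\rm PL}(r)=\min_{v\perp\mathbf 1,\ \|v\|_2=1}v^\top Hv. \tag{1}
$$

Rankings cannot detect a common shift, so we use the loss

$$
\ell(x,y)=\min_s\frac1K\sum_a\min\{1,(x_a-y_a-s)^2\}.
$$

Its square root satisfies the triangle inequality. It tends to zero exactly when, after a shift, all but a vanishing fraction of the coordinates have vanishing error.

**Races and marks.** Put $w_a=e^{r_a}$, $T_a=e^{-U^{(1)}_a}$ and $T'_a=e^{-U^{(2)}_a}$. These are independent exponential clocks with rates $w_a$, forming a first and a second *race*. Write $T_{(1)}<\dots<T_{(K)}$ for the ordered times of the first race, and define

$$
F(t)=\sum_a(1-e^{-w_at}),\qquad \rho(t)=tF'(t).
$$

Thus $\rho$ is the expected number of rings per unit of log-time. Since $\rho(t)/t$ decreases,

$$
\frac1{\rho(t)}\le2\int_t^{2t}\frac{du}{u\rho(u)}. \tag{2}
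$$

A *mark* of a race is $0$ or one of its ring times. An estimator refers to a mark by its position. It can compare marks within a race, but never sees their values.

## 3 Two Rankings Can Suffice, but One Cannot

Define the decreasing function $\Psi(x)=\log(e+x)/(1+x)$ and the minimax risk

$$
\mathcal M_N(K,\gamma)=\inf_{\widehat U}\ \sup_{r:\ \gamma_{\rm PL}(r)\ge\gamma}\mathbb E\,\ell(\widehat U,U).
$$

The infimum is over possibly randomized functions of $N$ rankings.

**Theorem 3.1 (Recovery of cardinal utilities).** *There are absolute constants $c,C,\gamma_0,K_0>0$ with the following properties.*

*(a) A randomized polynomial-time estimator, whose only input is two rankings, satisfies*
$$\mathbb E\,\ell(\widehat U,U)\le C\,\Psi(K\gamma_{\rm PL}(r))\qquad\text{for all }K\ge2,\ r\in\mathbb R^K.$$

*(b) For $K\ge K_0$, $0<\gamma\le\gamma_0$ and $N\ge1$, we have $\mathcal M_N(K,\gamma)\ge c\,\Psi(K\gamma)/N$.*

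*(c) For the same $K$ and $\gamma$, we have $\mathcal M_1(K,\gamma)\ge c$.*

The product $K\gamma$ has a simple interpretation. An error of variance $1/\gamma$ along one unit direction costs only $1/(K\gamma)$ per candidate. Part (a) says that, up to a logarithm, this accounts for the whole reconstruction error.

The lower bound (b) warps the utility axis, which leaves every ranking unchanged. Appendix E constructs about $\log(K\gamma)$ separate warps that also nearly preserve the Gumbel noise. Part (c) holds because a single ranking of randomly labelled candidates is uniform, whatever their scores. The next two sections develop part (a).

## 4 Overlap Gives a Ruler, but Only Locally

Assign each candidate independently and uniformly to one of five classes $0,\dots,4$. Class $0$ is the *pilot* set $A$. For $\mathbf x=(s,s')\in[0,\infty)^2$, put $|\mathbf x|=s+s'$ and

$$
o(\mathbf x)=\#\{a\in A:\ T_a\le s\ \text{or}\ T'_a\le s'\}.
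$$

When $s$ and $s'$ are marks, this is the observable size of a union of two prefixes. Because $e^{-w_as}e^{-w_as'}=e^{-w_a(s+s')}$, its mean at a fixed point depends only on $|\mathbf x|$. Comparing union sizes therefore compares sums of hidden times. The largest mistake up to time $t$ is

$$
h(t)=\sup\{|\mathbf y|-|\mathbf x|:\ |\mathbf y|\le t,\ o(\mathbf y)\le o(\mathbf x)\}.
$$

**Lemma 4.1 (Resolution of the overlap).** *For all $r$ and $t>0$, $\ \mathbb E\,h(t)^2\le Ct^2/\rho(t)$.*

For a mark $b$, let $\iota(b)$ count the pilot candidates that have rung by time $b$ in its race. Call $b$ *$h$-resolved* if

$$
o(\mathbf y)\le\min\{\iota(b),o(\mathbf x)\}\quad\Longrightarrow\quad|\mathbf y|\le|\mathbf x|+h. \tag{3}
$$

By monotonicity, $b$ is $h(t)$-resolved whenever $o>\iota(b)$ on the whole segment $|\mathbf y|=t$. In particular, this holds if $b+h(t)<t$.

**Lemma 4.2 (Local ruler).** *Given a mark $b$, the following can be computed in polynomial time, with the stated accuracy whenever $b$ is $h$-resolved.*

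*(i) For $\theta\in[0,1]$ and either race, a mark $\langle\theta,b\rangle$ of that race with $|\langle\theta,b\rangle-\theta b|\le13h$. Its computation uses only $\theta$, $\iota(b)$ and the two orders of the pilot set.*

*(ii) For a mark $s\le b$ in the race of $b$, a number $\hat q(s;b)$ with $|\hat q(s;b)\,b-s|\le14h$.*

The proofs are in Appendix B. They give a ruler with relative error about $\rho(t)^{-1/2}$ near time $t$. A wide score range contains many time scales, and joining these rulers directly would add their errors in absolute value. To add variances instead, we need an operation with very small bias.

## 5 Beyond One Scale: Copying at Random Offsets

A class of candidates can *copy* an interval $[z,z+d]$ of one race to a starting point $z'$ in the other race.

1. Keep the members of the class that have rung neither by $z$ in the source race nor by $z'$ in the destination race.
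2. Count the number $M$ of them that ring during the source interval.
3. Let $Y\ge0$ be the least time such that $M$ of them have rung by $z'+Y$ in the destination race.

The copy is $[z',z'+Y]$. If the three input times are marks, then $z'+Y$ is a mark computable from the rankings. We state the accuracy in units where $d=1$.

**Lemma 5.1 (Nearly unbiased copying).** *Let $\mathcal C$ be a fixed set of candidates whose clocks are conditioned to exceed $s_0$ in the source race and $s_0'$ in the destination race. Put*
$$f(u)=\sum_{a\in\mathcal C}w_ae^{-w_a(u-s_0-s_0')}.$$
*Use $\mathcal C$ to copy $[z,z+1]$ to $z'$, where $z\ge s_0$ and $z'\ge s_0'$. Suppose $f(z+z'+2)\ge\epsilon^{-2}$ for some $\epsilon\in(0,1]$. Then*
$$\Pr(|Y-1|>u)\le2e^{-u^2/(8\epsilon^2)}\qquad(0\le u\le1). \tag{4}$$
*Suppose further that $z'$ is random, is independent of these clocks, and satisfies the hypotheses almost surely. If $\Pr(z'\in J)\le\Gamma(|J|+\eta)$ for every interval $J$, where $\Gamma\ge1$ and $\eta\ge0$, then*
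$$|\mathbb E\min\{Y,2\}-1|\le C\Gamma\epsilon(\epsilon+\eta). \tag{5}$$

The random offset handles places where the ring rate drops abruptly, as it does when a large cluster runs out. The reciprocal rate is monotone, so its total variation is bounded and these places contribute little on average (Appendix C).

**The estimator.** Fix positions $1\le i<j<K$. We estimate their utility gap $\Delta_{ij}=\log(T_{(j)}/T_{(i)})$. Let $\beta=2^{-12}$.

*Start.* Let $\tau_\star$ be the $\lceil i/10\rceil$-th pilot ring of the first race. In that race set $z_0=0$ and $b_0=\langle\beta,\tau_\star\rangle$. Also set $b_{-1}=b_{-2}=0$.

*Double.* Round $k$ starts from $I_k=[z_k,b_k]$, which lies in the first race for even $k$ and in the second for odd $k$. Draw $\theta_k$ uniformly from $[3/4,1]$, and in the other race set
$$z_{k+1}=\max\{b_{k-1},\langle\theta_k,b_k\rangle\}.$$
Starting at $z_{k+1}$, lay two copies of $I_k$ end to end, and call the final endpoint $b_{k+1}$. The two copies use classes $1$ and $2$ in even rounds, and classes $3$ and $4$ in odd rounds. Run $2K$ rounds.

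*Read.* For $b\in\{T_{(i)},T_{(j)}\}$, take the first even $k$ with $b_k\ge\langle\beta,b\rangle$ in the first race. Put
$$\widehat L(b)=\log\frac{2^k}{\hat q(b_k;b)-\hat q(z_k;b)}.$$
Return $\widehat\Delta_{ij}=\widehat L(T_{(j)})-\widehat L(T_{(i)})$, or $0$ if a required quantity is undefined.

**Theorem 5.2 (Utility gaps at arbitrary scores).** *Let $m=K-j$. Define $t_\pm$ by $F(t_-)=i/4$ and $F(t_+)=K-m/100$, and put*
$$\mathcal R=\int_{t_-}^{t_+}\frac{dt}{t\rho(t)}+\frac1{\rho(t_+)}.$$
*For every $r\in\mathbb R^K$,*
$$\mathbb E\min\{1,(\widehat\Delta_{ij}-\Delta_{ij})^2\}\le C\left(\mathcal R+e^{-ci}+Ke^{-cm}\right).$$

The integral is the resistance of a segment of the utility axis with conductivity $\rho$. A large resistance between two large sets of candidates forces a weak Fisher direction.

**Lemma 5.3 (Curvature bounds resistance).** *We have $\gamma_{\rm PL}(r)\le1$, and for $0<s<t$,*
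$$\int_s^t\frac{du}{u\rho(u)}+\frac1{\rho(t)}\le\frac{C}{\gamma_{\rm PL}(r)\min\{F(s),K-F(t)\}}.$$

We estimate every utility relative to the middle position. A position at distance $n$ from the nearer end then has resistance $O(1/(\gamma_{\rm PL}n))$, and summing over positions gives Theorem 3.1(a). Theorem 5.2 also tolerates outliers that make $\gamma_{\rm PL}$ very small, which covers groups sampled from a fixed policy.

**Corollary 5.4 (Sampled groups).** *If the scores are independent draws from any fixed distribution on $\mathbb R$, the estimator of Theorem 3.1(a) satisfies $\mathbb E\,\ell(\widehat U,U)\to0$ as $K\to\infty$.*

Appendices A and D prove these statements.

## 6 What the Score Range Costs

Consider now the ordinary, untruncated risk for the scores:

$$
\mathcal S_N(K,D)=\inf_{\hat r}\ \sup_{\max r-\min r\le D}\ \frac1K\,\mathbb E\|P_\perp(\hat r-r)\|_2^2 .
$$

The infimum is again over possibly randomized functions of $N$ rankings.

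**Theorem 6.1 (Exact risk with a fixed number of rankings).** *Fix $N\ge2$ and $\varepsilon\in(0,1)$, and let $K\to\infty$.*

*(a) If $D_K\to\infty$ and $D_K\le(1-\varepsilon)\log K$, then*
$$\mathcal S_N(K,D_K)\longrightarrow\sum_{k=N}^\infty\frac1{k^2}.$$
*The minimax risk has the same limit if all $NK$ utilities are observed. A polynomial-time estimator that does not know $D_K$ attains it from the rankings.*

*(b) If $D_K\ge(1+\varepsilon)\log K$, then $\mathcal S_N(K,D_K)\ge c\,\varepsilon^2\log^2K$ for all large $K$.*

For two rankings the limit is $\pi^2/6-1\approx0.645$. The Cramér–Rao value for two ratings is $1/2$, so that calculation does not give the right constant. The estimator reconstructs each evaluator's utilities, aligns their shifts, and applies the usual estimator of a Gumbel location (Appendix F).

## 7 Related Work

**Fisher geometry and finite-sample bounds.** Our starting point is the study of $\gamma_{\rm PL}$ by Goswami (2026). Hajek, Oh and Xu (2014) give lower bounds and nearly matching upper bounds for PL estimation at bounded score range. Seshadri, Ragain and Ugander (2020, Theorem 2) obtain per-candidate risk $c_B/N$ for $\|r\|_\infty\le B$. Their constant $c_B$ is exponential in $B$, and they require $N$ to grow at least logarithmically with $K$. For pairwise data, Bong and Rinaldo (2022) use Fisher connectivity to allow unbounded ranges. Han, Luo and Xu (2026) and Yang and Ma (2026) give entrywise guarantees on general graphs. These works estimate scores. Our primary target is the realized utilities, and $N$ stays fixed.

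**Frailty models and Archimedean copulas.** This is the closest earlier work. Two exponential durations with a shared random rate have an Archimedean survival copula (Marshall and Olkin, 1988; Oakes, 1989). That is the population form of the addition law in Section 4. Honoré (1993) shows that two spells identify the baseline hazard, and Horowitz and Lee (2004) estimate it. Genest and Rivest (1993) and Genest, Nešlehová and Ziegel (2011) estimate an Archimedean generator from ranks. These results concern identification or asymptotics for a fixed population, and Corollary 5.4 is their counterpart here. Theorem 3.1 allows deterministic scores that change arbitrarily with $K$, and determines where uniform recovery stops being possible.

**Ordinal and cardinal information.** The high asymptotic efficiency of rank likelihoods for finitely many parameters is classical (Efron, 1977). Shah et al. (2016) compare pairwise ordinal and cardinal measurements up to model-dependent constants. Our ruler adapts the halving constructions of extensive measurement (Krantz et al., 1971) and of the stability theory of additive functions (Hyers, 1941). The test function in Lemma 5.3 is the standard one for Hardy inequalities (Muckenhoupt, 1972). The matchings in Lemma A.1 follow the independent rank-breaking of Hajek, Oh and Xu, and Appendix E uses Assouad's hypercube method.

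## 8 Discussion and Conclusion

One ranking gives the order of the utilities. Its overlap with a second ranking gives their spacing, with worst-case accuracy determined by $K\gamma_{\rm PL}$. Larger groups can therefore keep improving reconstruction after their weakest-direction information has saturated.

**What this means for collecting feedback.** Within the PL model, ranking a large, well-connected group twice supplies approximate ratings for nearly all of its candidates. No pairwise probability has to be estimated accurately, and no score has to be known.

**Limits of the result.** The rankings must be complete, independent given the scores, and generated with the same scores and Gumbel noise scale. The recovered utilities include the evaluator's noise. Our constants are large, so the theorems give no useful guarantee for small groups. We do not determine the dependence of $\mathcal M_N$ on a growing $N$, and we prove nothing about downstream policy training.

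## Appendix A. Proofs of the Spectral Estimates

We use the following inequality of Bobkov (1999). If a real random variable $X$ has a log-concave density and $g$ is Lipschitz, then $\operatorname{Var}g(X)\le12\operatorname{Var}(X)\,\mathbb Eg'(X)^2$.

**Proof of Lemma 5.3.** Write $\gamma=\gamma_{\rm PL}(r)$ and $X_a=\log T_a$. Given the first $i-1$ winners and the first $i$ ring times, the $i$-th winner has law $p^{(i)}$. A variance is at most the second moment about any other centre. Hence (1) gives, for every bounded $g$,

$$
v^\top Hv\le\sum_a\mathbb E(v_a-g(X_a))^2. \tag{6}
$$

Taking $g=0$ shows that $\gamma\le1$.

Each $X_a$ has a log-concave density and variance $\pi^2/6$, and these densities sum to $\rho(e^x)$. Let $I=\int_s^tdu/(u\rho(u))$. Choose $g$ equal to $0$ below $\log s$, with derivative $1/\rho(e^x)$ on $[\log s,\log t]$, and equal to $I$ above $\log t$. Bobkov's inequality gives $\sum_a\operatorname{Var}g(X_a)\le20I$.

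Put $v_a=\mathbb Eg(X_a)$, with average $\bar v$. By (6), $\gamma\sum_a(v_a-\bar v)^2\le20I$. Writing $S=K-F$, we obtain

$$
\frac{40I}{\gamma}\ge\sum_a\mathbb E(g(X_a)-\bar v)^2\ge F(s)\bar v^2+S(t)(I-\bar v)^2\ge\frac{I^2}2\min\{F(s),S(t)\}.
$$

This bounds $I$. The bound on $1/\rho(t)$ is immediate if $\rho(t)\ge S(t)/2$. Otherwise convexity gives $S(2t)\ge S(t)-\rho(t)\ge S(t)/2$. In that case apply (2) and the integral bound on $[s,2t]$. ∎

Let $\kappa(x)=e^{-|x|}/(1+e^{-|x|})^2$ be the Fisher information of a pairwise comparison with gap $x$.

**Lemma A.1 (Matchings).** *For every matching $\mathcal P$ of candidates,*
$$v^\top Hv\ge\sum_{\{a,b\}\in\mathcal P}\kappa(r_a-r_b)(v_a-v_b)^2.$$
*If the scores in a set $B$ have range at most $D$, then $v^\top Hv\ge\kappa(D)\sum_{a\in B}(v_a-\bar v_B)^2$, where $\bar v_B$ is the mean over $B$. In particular, a score vector of range at most $D$ has $\gamma_{\rm PL}\ge e^{-D}/4$.*

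*Proof.* The outcomes of disjoint pairs are independent and are functions of the ranking. Taking a function of the data cannot increase Fisher information, which proves the first claim.

For the second, average over a uniformly random maximum matching of $B$. It has at least $(|B|-1)/2$ edges, and each has mean squared difference $2\sum_{a\in B}(v_a-\bar v_B)^2/(|B|-1)$. ∎

## Appendix B. Proofs for the Local Ruler

We use the following case of Wichura's (1969) maximal inequality. Attach independent random signs to $n$ fixed points in the plane. Then the supremum, over upper-right quadrants, of the squared sum of the signs in the quadrant has expectation at most $16n$.

**Proof of Lemma 4.1.** Condition on a nonempty pilot set $A$. Then $\mathbb Eo(\mathbf x)=F_A(|\mathbf x|)$, where $F_A$ is the sum defining $F$ restricted to $A$. Put $f=F_A'$, and partition $[0,t]$ into the intervals

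$$
Z_q=\{u\in[0,t]:\ 2^qf(t)\le f(u)<2^{q+1}f(t)\},\qquad q\ge0.
$$

For nonempty $Z_q$, let $u_q=\inf Z_q$ and $\Xi_q=\sup_{|\mathbf x|\in Z_q}|o(\mathbf x)-F_A(|\mathbf x|)|$.

Call a candidate with $w_at\le1$ *active* if $\min(T_a,T_a')\le t$. Call one with $w_at>1$ *active* if $T_a+T_a'>u_q$. Throughout $|\mathbf x|\in Z_q$, an inactive candidate contributes $0$ to $o$ in the first case and $1$ in the second. The probabilities of being active are at most $2w_at$ and $(1+w_au_q)e^{-w_au_q}$, respectively. Both are at most $2e\,w_ate^{-w_au_q}$.

Subtract from each summand of $o$ its inactive value, and symmetrize. The resulting signed sum involves only active candidates. It is a signed quadrant count plus a term that does not depend on $\mathbf x$. Wichura's inequality therefore gives

$$
\mathbb E\,\Xi_q^2\le Ctf(u_q)\le C2^qtf(t).
$$

Suppose $o(\mathbf y)\le o(\mathbf x)$ and $|\mathbf x|<|\mathbf y|\le t$. For $u<u'$ in $[|\mathbf x|,|\mathbf y|]\cap Z_q$, choose $\mathbf x'\ge\mathbf x$ and $\mathbf y'\le\mathbf y$ coordinatewise, with $|\mathbf x'|=u$ and $|\mathbf y'|=u'$. Then $o(\mathbf y')\le o(\mathbf x')$, so

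$$
2^qf(t)(u'-u)\le F_A(u')-F_A(u)\le2\Xi_q.
$$

Summing over $q$ yields $h(t)\le\sum_q2\Xi_q/(2^qf(t))$. By Minkowski's inequality, $\mathbb E[h(t)^2\mid A]\le Ct/f(t)$.

Over the choice of $A$, the quantity $tf(t)$ is a sum of independent variables in $[0,1]$ with total mean $\rho(t)/5$. By Chebyshev's inequality, it falls below $\rho(t)/10$ with probability at most $20/\rho(t)$. On that event use $h(t)\le t$. ∎

**Proof of Lemma 4.2.** Let $j=\iota(b)$. Property (3) forces $j<|A|$. Let $\tau_l,\tau'_l$ be the ordered pilot times in the two races, with $\tau_0=\tau'_0=0$. Applying (3) on the coordinate axes gives

$$
\max(\tau_{l+1},\tau'_{l+1})\le\min(\tau_l,\tau'_l)+h\qquad(l\le j). \tag{7}
$$

In particular, $|\tau_l-\tau'_l|\le h$ for $l\le j$. Also $|b-\tau_j|\le h$, and both $b$ and $\tau_j$ are at most $Kh$.

Define the observable operations $l\oplus l'=o(\tau_l,\tau'_{l'})$ and $\operatorname{half}(i)=\max\{l:l\oplus l\le i\}$. Let $i\le j$ and $l=\operatorname{half}(i)$, so $l\le i$. By (3),

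$$
\tau_l+\tau_l'\le\tau_i+h,\qquad\tau_i\le\tau_{l+1}+\tau'_{l+1}+h.
$$

Together with (7), this gives

$$
|\tau_{\operatorname{half}(i)}-\tau_i/2|\le3h/2. \tag{8}
$$

Next let $l,l'\le j$ and $k=\min\{j,l\oplus l'\}$. Then (3) and (7) give $\tau_k\le\tau_l+\tau_{l'}+2h$. If $k<j$, they also give $\tau_l+\tau_{l'}\le\tau_k+2h$. Hence

$$
|\tau_k-\min\{\tau_j,\tau_l+\tau_{l'}\}|\le2h. \tag{9}
$$

On the multiples of $2^{-\lceil\log_2K\rceil}$ in $[0,1)$, define $\pi(0)=0$ and

$$
\pi(\theta)=\begin{cases}\operatorname{half}(\pi(2\theta)),&0<\theta<1/2,\\ \min\{j,\ \operatorname{half}(j)\oplus\operatorname{half}(\pi(2\theta-1))\},&\theta\ge1/2.\end{cases}
$$

By (8) and (9), each step turns an error $E$ into an error of at most $E/2+5h$. Induction on the number of binary digits gives $|\tau_{\pi(\theta)}-\theta\tau_j|\le10h$.

For (i), round $\theta$ down to the grid and return pilot mark number $\pi(\theta)$ in the requested race. Rounding, changing race, and replacing $\tau_j$ by $b$ each cost at most $h$.

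For (ii), return the largest grid point $\theta$ with $\langle\theta,b\rangle\le s$. Part (i) and one further grid step give the bound $14h$. ∎

## Appendix C. Proof of the Copying Lemma

First fix $z'$. Let $n(u)$ count the retained candidates that ring by $z'+u$ in the destination race. Candidate $a$ is retained with probability $\pi_a=e^{-w_a(z+z'-s_0-s_0')}$. Hence

$$
\mu(u):=\mathbb En(u)=\sum_a\pi_a(1-e^{-w_au}),\qquad g(u):=\mu'(u)=f(z+z'+u),\qquad\mathbb EM=\mu(1).
$$

The function $g$ is decreasing and is at least $\epsilon^{-2}$ on $[0,2]$.

**Tails.** For $v\in[0,2]$, put $v_-=\min(v,1)$, $v_+=\max(v,1)$ and $D=|\mu(v)-\mu(1)|$. The variable $n(v)-M$ is a sum of independent terms in $\{-1,0,1\}$. Their second moments sum to

$$
\sum_a\pi_a\left[e^{-w_av_-}-e^{-w_av_+}+2e^{-w_av_+}(1-e^{-w_av_-})\right]\le D+2g(v_+).
$$

We have $Y\le v$ exactly when $n(v)\ge M$. Bernstein's inequality therefore bounds $\Pr(Y>v)$ for $v>1$, and $\Pr(Y\le v)$ for $v<1$, by

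$$
\exp\left(-\frac{D^2}{4(D+g(v_+))}\right)\le\exp\left(-\frac{(v-1)^2g(v_+)}8\right). \tag{10}
$$

The last step uses $D\ge|v-1|\,g(v_+)$. This proves (4).

**Bias in counts.** For an integer $l$, let $\bar Y[l]$ be the first $u\ge0$ with $n(u)\ge M+l$, capped at $2$. Write $\bar Y=\bar Y[0]$, and let $\bar Y_{-a}[l]$ be the same quantity with candidate $a$ deleted. Deletion changes $n(u)-M$ by at most one, so

$$
\bar Y[-2]\le\bar Y_{-a}[-1]\le\bar Y\le\bar Y_{-a}[1]\le\bar Y[2].
$$

Let $n_a$ and $\mu_a$ be the contributions of $a$ to $n$ and $\mu$. By monotonicity and independence,

$$
\mathbb E\mu_a(\bar Y)\le\mathbb E\mu_a(\bar Y_{-a}[1])=\mathbb En_a(\bar Y_{-a}[1])\le\mathbb En_a(\bar Y[2]).
$$

Since $n$ has unit jumps, summing gives $\mathbb E\mu(\bar Y)\le\mu(1)+2$. The same argument from below gives

$$
\mathbb E\mu(\bar Y)\ge\mathbb En(\bar Y[-2])\ge\mu(1)-2-\mathbb E(M-n(2))_+ .
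$$

Use $(x-D)_+\le x^2/(4D)$ and the variance bound at $v=2$, where $D\ge g(2)$. The last expectation is then at most $3/4$. Thus $|\mathbb E\mu(\bar Y)-\mu(1)|\le3$.

**Bias in time.** We have the identity

$$
\bar Y-1=\frac{\mu(\bar Y)-\mu(1)}{g(1)}+\int_1^{\bar Y}\left(1-\frac{g(v)}{g(1)}\right)dv.
$$

The first term has mean at most $3\epsilon^2$ in absolute value. The second has mean $B_++B_-\ge0$, where

$$
B_+=\int_0^1\Pr(Y>1+u)\left(1-\frac{g(1+u)}{g(1)}\right)du,\qquad B_-=\int_0^1\Pr(Y<1-u)\left(\frac{g(1-u)}{g(1)}-1\right)du.
$$

Define the nondecreasing function $p=\min\{\epsilon,f^{-1/2}\}$ on $\mathbb R$. Put $\lambda=z+z'+1$ and $p_k=p(\lambda+k\epsilon)$, so that $g(1)=p_0^{-2}$. For $k\ge1$, consider the part of each integral where $(k-1)\epsilon\le u\le k\epsilon$.

In $B_+$, the bracket is at most $2(p_k-p_0)/p_k$ and the probability is at most $e^{-u^2/(8p_k^2)}$. Since $p_k\le\epsilon$, this part is at most

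$$
2(p_k-p_0)\int_{k-1}^\infty e^{-y^2/8}\,dy .
$$

In $B_-$, the bracket is at most $2(p_0-p_{-k})\,p_0\,g(1-u)$. Substitute $y=p_0(\mu(1)-\mu(1-u))$, which satisfies $y\ge u/p_0\ge k-1$. By the first bound in (10) and $p_0\le1$, this part is at most

$$
2(p_0-p_{-k})\int_{k-1}^\infty e^{-y^2/(4(y+1))}\,dy .
$$

Consequently,

$$
|\mathbb E\bar Y-1|\le3\epsilon^2+C\sum_{k\ge1}e^{-ck}\big(p(\lambda+k\epsilon)-p(\lambda-k\epsilon)\big).
$$

Now let $z'$ be random. The function $p$ does not depend on $z'$ and has total variation at most $\epsilon$. Hence

$$
\mathbb E\big[p(\lambda+k\epsilon)-p(\lambda-k\epsilon)\big]=\int\Pr(|\lambda-u|\le k\epsilon)\,dp(u)\le\Gamma(2k\epsilon+\eta)\,\epsilon.
$$

Summing over $k$ proves (5). ∎

## Appendix D. Proofs of the Recovery Bounds

### D.1 Proof of Theorem 5.2

We may assume that $\mathcal R$ is below a small absolute constant and that $m\ge20$, since otherwise the claim is trivial. For the analysis, let the rounds continue indefinitely.

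Let $\mathcal T$ consist of the numbers $2^{-\nu}t_+\ge\beta t_-$ with integer $\nu\ge0$. Then

$$
\sum_{t\in\mathcal T}\frac1{\rho(t)}\le C\mathcal R. \tag{11}
$$

For grid points at least $t_-$, this follows from (2). There are boundedly many others, and they are controlled by $\rho(t/2)\ge\rho(t)/2$.

Put $\eta(t)=h(t)/t$ and $\bar\eta^2=\sum_{t\in\mathcal T}\eta(t)^2$. Lemma 4.1 and (11) give $\mathbb E\bar\eta^2\le C\mathcal R$.

**Step 1: three good events.** Let $\eta_0$ be a sufficiently small absolute constant, and define the following events.

- $\mathcal E_1$: $\ \bar\eta\le\eta_0$.
- $\mathcal E_2$: $\ t_-\le\tau_\star\le T_{(i)}$, and $o>\iota(T_{(j)})$ on the segment $|\mathbf y|=t_+$.
- $\mathcal E_3$: for every $t\in\mathcal T$ and each of the classes $1,\dots,4$,
$$\sum_{a\in\text{class}}w_ate^{-w_at/3}\,\mathbf 1\{T_a,T'_a>t/3\}\ge\rho(t)/10.$$

Markov's inequality gives $\Pr(\mathcal E_1^c)\le C\mathcal R$. Each sum in $\mathcal E_3$ has mean $\rho(t)/5$ and independent terms in $[0,3/e]$. Chebyshev's inequality and (11) give $\Pr(\mathcal E_3^c)\le C\mathcal R$.

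For $\mathcal E_2$, the pilot count at time $t_-$ has mean $i/20$. The pilot counts in the first $i$ and the last $m$ positions are $\operatorname{Bin}(i,1/5)$ and $\operatorname{Bin}(m,1/5)$. By Chernoff bounds, except with probability $2e^{-ci}+e^{-cm}$, the condition on $\tau_\star$ holds and $|A|-\iota(T_{(j)})\ge m/10$.

For $u\in[0,t_+]$, the count $Q(u)=\#\{a:T_a>u,\ T_a'>t_+-u\}$ has mean $m/100$. Let $Q_{-a}$ omit candidate $a$. If $a$ has the smallest $T_a$ among those counted by $Q(u)$, then
$$Q(u)\le1+Q_{-a}(\min\{T_a,t_+\}).$$
Condition on $T_a$, apply a Chernoff bound, and take a union over $a$. This gives $\max_uQ(u)<1+m/20\le m/10$ except with probability $Ke^{-cm}$. Since $o(u,t_+-u)\ge|A|-Q(u)$, we conclude that $\Pr(\mathcal E_2^c)\le C(e^{-ci}+Ke^{-cm})$.

On $\mathcal E_1\cap\mathcal E_2$ we have $T_{(j)}<t_+$, and every first-race mark $b\in[t_-,T_{(j)}]$ is $4\bar\eta b$-resolved. Indeed, if $b\le t_+/2$, the grid point $t\in[2b,4b)$ satisfies $b+h(t)<t$. If $b>t_+/2$, use $t=t_+$ and $\mathcal E_2$. By Lemma 4.2, all such marks satisfy

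$$
\beta b/2\le\langle\beta,b\rangle\le2\beta b. \tag{12}
$$

**Step 2: each round uses fresh clocks.** Let $\mathcal F_k$ record the classes, all pilot clocks, the variables $\theta_0,\dots,\theta_{k-1}$, and all rings inspected before round $k$. A copy in round $k$ inspects its class up to $b_k$ in the source race, and up to the end of the copy in the destination race. That endpoint is a stopping time.

The classes used in round $k$ were last used, if at all, in round $k-2$. They have therefore been inspected only up to times $s_0\le b_{k-2}\le z_k$ and $s_0'\le b_{k-1}\le z_{k+1}$. By the strong Markov property, given $\mathcal F_k$, their surviving members have the conditional law assumed in Lemma 5.1. The two classes and $\theta_k$ are conditionally independent. Each class has its own $\mathcal F_k$-measurable function $f$.

**Step 3: regular rounds.** Let $d_k=b_k-z_k$. When $d_0>0$, let $t_k$ be the unique number of the form $2^\nu t_+$, $\nu\in\mathbb Z$, in $[64\cdot2^kd_0,\ 128\cdot2^kd_0)$.

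Call round $k$ *accurate* if both copies have length within $d_k/100$ of $d_k$. Call it *regular* if all of the following hold:

- $\mathcal E_1$ holds, $d_0$ is defined and positive, and $t_k\in\mathcal T$;
- every earlier round is regular and accurate;
- $d_k/(2^kd_0)\in[1/2,2]$;
- $t_kf(t_k/3)\ge\rho(t_k)/10$ for both of its classes.

Regularity is $\mathcal F_k$-measurable, and it implies $32d_k\le t_k\le256d_k$.

We claim that if all rounds before $k$ are regular and accurate, then

$$
b_k\le2.1\,d_k,\qquad b_{k-1}\le0.6\,b_k. \tag{13}
$$

This holds for $k=0$. If it holds at a regular round $k$, then $b_k+h(t_k)<t_k$, so Lemma 4.2 gives

$$
|\langle\theta_k,b_k\rangle-\theta_kb_k|\le C\eta(t_k)d_k\le d_k/100. \tag{14}
$$

Hence $z_{k+1}=\langle\theta_k,b_k\rangle$, and this lies in $[0.74b_k,\,2.11d_k]$. If the round is also accurate, then $d_{k+1}\ge1.98d_k$. It follows that
$$b_{k+1}\le\Big(1+\frac{2.11}{1.98}\Big)d_{k+1},\qquad b_{k+1}\ge\Big(0.74+\frac{1.98}{2.1}\Big)b_k,$$
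which proves (13) at $k+1$.

**Step 4: the error of one round.** Condition on $\mathcal F_k$ at a regular round, and measure time in units of $d_k$. Let $\bar Y_1$ be the length of the first copy, capped at $2$. Let $\bar Y_2$ be the capped length of a second copy started at $z_{k+1}+\bar Y_1$. The round is accurate exactly when both are within $1/100$ of $1$, and then they are the actual lengths.

For both copies, $z+z'+2\le8\le t_k/3$ in these units. Since $d_k\ge t_k/256$, Lemma 5.1 applies with $\epsilon_k^2=2560/\rho(t_k)$. This is at most $1$ because $\mathcal R$ is small.

The variable $\theta_kb_k$ has density at most $4$. Thus (14) gives $\Pr(z_{k+1}\in J)\le C(|J|+\eta(t_k))$ for every interval $J$. For the second starting point, split according to the distance from $z_{k+1}+1$ to $J$, in steps of $\epsilon_k$. Applying (4) conditionally on $\theta_k$ gives

$$
\Pr(z_{k+1}+\bar Y_1\in J)\le C\sum_{l\ge0}e^{-l^2/8}\big(|J|+(l+1)\epsilon_k+\eta(t_k)\big)\le C\big(|J|+\epsilon_k+\eta(t_k)\big).
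$$

So (5) applies to both copies. For $\zeta=(\bar Y_1+\bar Y_2)/2-1$, the bounds (4) and (5) give

$$
|\mathbb E\zeta|+\mathbb E\zeta^2+\Pr(\text{the round is inaccurate})\le C\big(\epsilon_k^2+\eta(t_k)^2\big).
$$

Put $\xi_k=\log(d_{k+1}/(2d_k))$ if round $k$ is regular and accurate, and $\xi_k=0$ otherwise. In the first case $\xi_k=\log(1+\zeta)$ with $|\zeta|\le1/100$. Also $|\zeta|\le1$ always. Hence, at a regular round,

$$
|\mathbb E[\xi_k\mid\mathcal F_k]|+\mathbb E[\xi_k^2\mid\mathcal F_k]+\Pr(\text{inaccurate}\mid\mathcal F_k)\le C\left(\frac1{\rho(t_k)}+\eta(t_k)^2\right). \tag{15}
$$

**Step 5: adding the errors.** The $t_k$ of regular rounds are distinct elements of $\mathcal T$. The right side of (15), summed over regular rounds, therefore has expectation at most $C\mathcal R$. In particular, the probability that some regular round is inaccurate is at most $C\mathcal R$.

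Let $W=\sup_n|\sum_{k<n}\xi_k|$, and split the sum into its martingale and predictable parts. Apply Doob's $L^2$ inequality to the first and $\min\{1,x^2\}\le|x|$ to the second. This gives

$$
\mathbb E\min\{1,W^2\}\le C\mathcal R. \tag{16}
$$

Let $\mathcal E$ be the event that $\mathcal E_1,\mathcal E_2,\mathcal E_3$ hold, that $W\le\log2$, and that every regular round is accurate. Then
$$\Pr(\mathcal E^c)\le C(\mathcal R+e^{-ci}+Ke^{-cm}).$$

On $\mathcal E$, every round with $t_k\le t_+$ is regular. We check this by induction on $k$. First, (12) gives $t_k\ge64d_0\ge\beta t_-$, so $t_k\in\mathcal T$. Next, $|\log(d_k/(2^kd_0))|\le W\le\log2$. Finally, (13) gives $s_0,s_0'\le b_k\le t_k/3$, so $t_kf(t_k/3)$ is at least the corresponding sum in $\mathcal E_3$.

**Step 6: reading the times.** Work on $\mathcal E$, and let $b\in\{T_{(i)},T_{(j)}\}$. By (12), $d_0\le2\beta b$. Let $k^*$ be the first even index with $2^{k^*}d_0\ge4\beta b$. Then $2^{k^*}d_0<16\beta b$, so $t_{k^*}<b/2$ and all rounds through $k^*$ are regular.

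Since $b_{k^*}\ge d_{k^*}\ge2\beta b$, the estimator selects some $k\le k^*$. The marks $b_0<b_2<\dots<b_k$ are distinct, so $k<2K$. By (12) and (13), we have $d_k\ge\beta b/5$ and $b_k<b$.

Write $\hat q=\hat q(b_k;b)-\hat q(z_k;b)$. Lemma 4.2(ii) gives $|\hat qb-d_k|\le C\bar\eta d_k\le d_k/2$. Therefore

$$
\left|\widehat L(b)-\log\frac b{d_0}\right|=\left|\log\frac{2^kd_0}{d_k}+\log\frac{d_k}{\hat qb}\right|\le W+C\bar\eta.
$$

The unknown $d_0$ cancels between the two readings. The theorem follows from (16), the bound $\mathbb E\bar\eta^2\le C\mathcal R$, and the bound on $\Pr(\mathcal E^c)$. ∎

### D.2 Proofs of Theorem 3.1(a) and Corollary 5.4

Let $j_0=\lceil K/2\rceil$. Give the candidate in position $l$ of the first ranking the value $\widehat\Delta_{l,j_0}$ if $l<j_0$, and $-\widehat\Delta_{j_0,l}$ if $j_0<l<K$. Give positions $j_0$ and $K$ the value $0$. This takes polynomial time.

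In the loss, choose the shift that aligns position $j_0$. Put $n=\min\{l,K-l\}$ and $\gamma=\gamma_{\rm PL}(r)$. By Theorem 5.2 and Lemma 5.3, the expected truncated error at a position $l<K$ is at most

$$
\min\{1,C/(\gamma n)\}+\min\{1,CKe^{-cn}\}.
$$

Averaging over positions gives $C\Psi(K\gamma)+C\Psi(K)$. Since $\gamma\le1$ and $\Psi$ decreases, part (a) follows.

For the corollary, fix $\delta\in(0,1/4)$. Choose $B$ so that, with probability tending to one, all but $\delta K/200$ scores lie in $[-B,B]$. On this event,

$$
F(t)\le\frac{\delta K}{200}+Ke^Bt,\qquad K-F(t)\le\frac{\delta K}{200}+K\exp(-e^{-B}t).
$$

For $i,m\ge\delta K$, the times $t_\pm$ therefore lie in a fixed compact subset of $(0,\infty)$. There $\rho/K$ is bounded below, so $\mathcal R=O(1/K)$. Theorem 5.2 gives $\limsup\mathbb E\,\ell\le2\delta$, and $\delta$ was arbitrary. ∎

## Appendix E. Proofs of the Lower Bounds

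### E.1 Proof of Theorem 3.1(b)

**A layered group.** Let $L$ be an integer exceeding a large absolute constant, with $4L^2\le K$. Define $J\ge1$ by $2^{J+1}L^2\le K<2^{J+2}L^2$.

For $0\le k<(J+1)L$, layer $k$ has $n_k=2^{J-\lfloor k/L\rfloor}L$ candidates with score $-k$. Add all leftover candidates to layer $0$, and call the resulting score vector $r$. Block $q$ is the union of the layers with $\lfloor k/L\rfloor=q$. For $q\ge1$ it has $m_q=2^{J-q}L^2$ candidates.

We claim that every score vector that is constant on layers, with adjacent gaps at most $2$, satisfies

$$
\gamma_{\rm PL}\ge c_1/L^2 \tag{17}
$$

for an absolute constant $c_1>0$. Given $v$, let $\bar v_k$ be its mean on layer $k$, and $V_k$ its sum of squared deviations there.

Apply Lemma A.1 three times. First inject each even layer $k\ge2$ uniformly at random into layer $k-1$. Then do the same for the odd layers. Finally, use the lemma's second claim within layer $0$. Averaging and adding gives

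$$
\sum_kV_k+\sum_{k\ge1}n_k(\bar v_k-\bar v_{k-1})^2\le Cv^\top Hv.
$$

For $1\le l\le k$ we have $n_k/n_l\le2^{1-(k-l)/L}$. Hence

$$
\sqrt{n_k}\,|\bar v_k-\bar v_0|\le\sqrt2\sum_{l=1}^k2^{-(k-l)/(2L)}\sqrt{n_l}\,|\bar v_l-\bar v_{l-1}|.
$$

The convolution kernel has sum $O(L)$. Young's inequality gives $\sum_a(v_a-\bar v_0)^2\le CL^2v^\top Hv$, which proves (17).

**Warps.** Let $\chi$ equal $0$ outside $[0,1/2]$, equal $1$ on $[1/8,3/8]$, and be linear on the two remaining intervals. For $1\le q\le J$, put

$$
\psi_q(x)=\delta_q\,\chi(-x/L-q),\qquad\delta_q^2=\frac{c_2L^2}{Nm_q},\qquad\phi_q(x)=x+\psi_q(x),
$$

where $c_2$ is a small absolute constant. Then $0\le\psi_q\le1$ and $|\psi_q'|\le8\delta_q/L\le1/2$. The supports are disjoint, and each $\phi_q$ is increasing and maps the support of $\psi_q$ onto itself.

For $\alpha\in\{0,1\}^J$, let $r^\alpha_a=r_a+\sum_q\alpha_q\psi_q(r_a)$. All these vectors satisfy (17). Fix $q$ and $\alpha$ with $\alpha_q=0$, and let $\alpha'$ be obtained by changing that bit. Then $r^{\alpha'}=\phi_q(r^\alpha)$ coordinatewise.

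**A warp nearly preserves the noise.** We compare the *warped* utilities under $r^\alpha$ with the ordinary utilities under $r^{\alpha'}$. For a candidate with score $x$ under $r^\alpha$, this compares $G+\vartheta(G)$ with $G$, where $\vartheta(y)=\psi_q(x+y)-\psi_q(x)$. By a change of variables, the KL divergence is

$$
\mathbb E\big[\vartheta+e^{-G}(e^{-\vartheta}-1)-\log(1+\vartheta')\big],
$$

with $\vartheta$ and $\vartheta'$ evaluated at $G$. Integration by parts gives $\mathbb E\vartheta'=\mathbb E[\vartheta(1-e^{-G})]$. The divergence therefore equals

$$
\mathbb E\big[e^{-G}(e^{-\vartheta}-1+\vartheta)+\vartheta'-\log(1+\vartheta')\big]\le\mathbb E\big[e^{-G}\vartheta^2+\vartheta'^2\big].
$$

Let $d$ be the distance from $x$ to the support of $\psi_q$. Both $\vartheta$ and $\vartheta'$ vanish when $|G|<d$, and $|\vartheta(G)|\le8\delta_q|G|/L$. The divergence is thus at most $C(\delta_q/L)^2e^{-d}$.

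Blocks $q,q+1,\dots$ together contain at most $2m_q$ candidates. For $u\ge1$, block $q-u$ contains at most $2^{u+2}m_q$, all at distance at least $(u-1)L$. Summing over candidates and evaluators gives total divergence at most $CNm_q\delta_q^2/L^2=Cc_2$. For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/10$.

**A warp changes the target.** Define
$$\ell_q(x,y)=\min_s\sum_{a\in\text{block }q}\min\{1,(x_a-y_a-s)^2\},$$
so that $K\ell\ge\sum_q\ell_q$.

Under $r^\alpha$, at least $m_q/10$ candidates of block $q$ have scores at depth at least $L/16$ inside the region $\{\psi_q=\delta_q\}$. The same holds for the region $\{\psi_q=0\}$. Since $L$ is large, Markov's inequality shows that, with probability at least $9/10$, each region contains the utilities of at least $m_q/20$ candidates of the block. On this event,

$$
\ell_q(U,\phi_q(U))\ge\frac{m_q\delta_q^2}{80}=4\Lambda,\qquad\Lambda=\frac{c_2L^2}{320N}.
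$$

By the triangle inequality for $\sqrt{\ell_q}$, any estimate then has loss at least $\Lambda$ against $U$ or against $\phi_q(U)$. Warping all the utilities leaves the rankings, and hence the estimate, unchanged. The total variation bound now gives

$$
\Pr\nolimits_\alpha\big(\ell_q(\widehat U,U)\ge\Lambda\big)+\Pr\nolimits_{\alpha'}\big(\ell_q(\widehat U,U)\ge\Lambda\big)\ge4/5.
$$

Average over the hypercube and sum over $q$. Some $r^\alpha$ has risk at least $cJL^2/(NK)\ge c\,\Psi(K/L^2)/N$.

Finally, choose $L=\lfloor\min\{\sqrt{c_1/\gamma},\sqrt K/2\}\rfloor$. This is large enough when $\gamma_0$ is small and $K_0$ is large. By (17), every $r^\alpha$ belongs to the class. Since $K/L^2\le C(1+K\gamma)$, the claim follows. ∎

### E.2 Proof of Theorem 3.1(c)

Compare $r=0$ with a vector that has $\lfloor K/2\rfloor$ ones in uniformly random positions and zeros elsewhere. By Lemma A.1, both lie in the class when $\gamma_0\le1/(4e)$.

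In both cases the utility vector is exchangeable. The ranking is therefore uniform and independent of the sorted utilities, which we call $V$ and $V'$ respectively. Couple the two experiments to have the same ranking and the same estimate. By the triangle inequality, their risks sum to at least $\frac12\mathbb E\,\ell(V,V')$.

The empirical quantile functions of $V$ and $V'$ converge in probability, uniformly on compact subsets of $(0,1)$, to continuous limits. The difference of these limits is not constant, because the limiting variances differ by $1/4$. Hence there are two fixed intervals of quantiles on which its values are separated by a positive constant. No single shift fits both, so $\liminf_K\mathbb E\,\ell(V,V')>0$. ∎

## Appendix F. Proof of the Exact Score Risk

Constants in $O(\cdot)$ may depend on $N$ and $\varepsilon$. Put
$$\xi_a=-\log\sum_{n\le N}e^{-G_a^{(n)}}.$$
The $\xi_a$ are independent, and each is minus the logarithm of a $\operatorname{Gamma}(N,1)$ variable. Their variance is the trigamma value $v_N=\sum_{k\ge N}k^{-2}$.

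**Upper bound in (a).** Lemma A.1 gives $K\gamma_{\rm PL}(r)\ge K^\varepsilon/4$. Apply Theorem 3.1(a) to each ranking, using another ranking as its partner, and let $\delta=K^{-\varepsilon/5}$. By Markov's inequality, all $N$ losses are at most $\delta^3$ with probability $1-O(\delta)$. There are then shifts $s_n$ such that

$$
|\widehat U^{(n)}_a-U^{(n)}_a-s_n|\le\delta\quad\text{for all }n,
$$

for all but $N\delta K$ candidates. Call the candidates satisfying these inequalities *good*.

For $n\ge2$, the differences $U_a^{(n)}-U_a^{(1)}$ are independent standard logistic variables as $a$ varies. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-O(\delta)$ the median of $\widehat U^{(n)}-\widehat U^{(1)}$ equals $s_n-s_1+O(\delta)$. Subtract this median from $\widehat U^{(n)}$ to obtain $\widetilde U^{(n)}$, with $\widetilde U^{(1)}=\widehat U^{(1)}$. Set

$$
\tilde r_a=-\log\sum_ne^{-\widetilde U_a^{(n)}}.
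$$

Every good candidate satisfies $\tilde r_a=r_a+s_1+\xi_a+O(\delta)$.

Let $\hat r$ be $\tilde r$ centred at its median and clipped to $[-\log^2K,\log^2K]$. With probability $1-O(1/K)$, all $|\xi_a|$ are $O(\log K)$. For large $K$, no good candidate is then clipped.

Evaluate the error after the common shift that makes the good errors equal to $\xi_a-\mathbb E\xi_a+O(\delta)$. Every other squared error is $O(\log^4K)$, and so is the loss on the exceptional event. The risk is therefore at most $v_N+O(\delta\log^4K)$, uniformly in $r$.

**Lower bound in (a).** Reveal all utilities, and give the scores independent uniform priors on $[0,D_K]$. The statistic $Z_a=-\log\sum_ne^{-U_a^{(n)}}=r_a+\xi_a$ is sufficient for $r_a$. The posterior is a product, so the Bayes risk is
$$(1-1/K)\,\mathbb E\operatorname{Var}(r_1\mid Z_1).$$

Given $Z_1=z$, the variable $\xi_1$ has its original law conditioned on $[z-D_K,z]$. With probability tending to one, this interval contains $[-\sqrt{D_K},\sqrt{D_K}]$. On such intervals the conditional variance tends uniformly to $v_N$. Thus $v_N$ is an asymptotic lower bound for both rankings and observed utilities. With observed utilities, $\hat r=Z$ attains it.

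**Part (b).** Give $\lfloor K/2\rfloor$ candidates score $0$ and the others score $-D'$, where $D'$ is either $(1+\varepsilon/2)\log K$ or $(1+\varepsilon)\log K$. Consider the event that, in all $N$ races, every upper candidate rings before time $2\log K$ and every lower candidate rings after it. It fails with probability at most

$$
N/K+2NKe^{-D'}\log K=o(1).
$$

Under either choice of $D'$, the data are therefore within $o(1)$ in total variation of independent rankings that list the upper cluster and then the lower cluster, each in uniformly random order. The two score vectors satisfy $K^{-1}\|P_\perp(r-r')\|_2^2\ge c\,\varepsilon^2\log^2K$. Le Cam's two-point inequality completes the proof. ∎
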